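# On the Conditional Expectation of Maximal Monotone Operators under a Family of Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathcal G$ be a σ-field that is sufficient for a possibly undominated family of probability measures. We prove that conditioning on $\mathcal G$ preserves the maximal monotonicity of a random operator on a separable Banach space, provided that its domain has interior points, the closure of the domain is $\mathcal G$-measurable, and a conditionally integrable selection exists at every $\mathcal G$-measurable interior point. In $\mathbb R^n$ the relative interior is enough. This extends the Rockafellar–Wets interchange theorem to operators that are not subdifferentials, and to optional and predictable projections.

---

This paper concerns the rule $\partial E^{\mathcal G}f=E^{\mathcal G}\partial f$. Rockafellar and Wets [14] established it, under integrability and continuity conditions, for convex integrands on $\mathbb R^n$ whose closed domain is $\mathcal G$-measurable. Our aim is to carry it from subdifferentials to maximal monotone operators, and from one probability measure to a family of measures, so that it applies in continuous time.

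Let $(\Omega,\mathcal A)$ be a measurable space, $\mathcal G\subset\mathcal A$ a σ-field, and $\mathcal P$ a nonempty family of probability measures on $\mathcal A$. We assume that $\mathcal G$ is *sufficient*: for each bounded measurable $\xi$, one $\mathcal G$-measurable function $E^{\mathcal G}\xi$ is a version of its conditional expectation under every $P\in\mathcal P$. For $\mathcal P=\{P\}$ this is no restriction. A set in $\mathcal A$ is *polar* if it is null for every $P\in\mathcal P$, and "q.s." means outside a polar set. The operator $E^{\mathcal G}$ extends to nonnegative functions and obeys the usual rules q.s. We call $\xi$ *$\mathcal G$-integrable* if $E^{\mathcal G}|\xi|<\infty$ q.s.

Let $X$ be a separable real Banach space. Measurability of functions into $X^*$ is meant in the weak* sense. A measurable $v:\Omega\to X^*$ is *$\mathcal G$-integrable* if $\langle v,y\rangle$ is $\mathcal G$-integrable for every $\mathcal G$-measurable $y:\Omega\to X$. As we check below, there is then a $\mathcal G$-measurable $E^{\mathcal G}v:\Omega\to X^*$ such that, for all these $y$,

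$$\langle E^{\mathcal G}v,y\rangle=E^{\mathcal G}\langle v,y\rangle\quad\text{q.s.}\tag{1}$$

We identify operators with their graphs, and call $(x,v)$ and $(x',v')$ *related* if $\langle v-v',x-x'\rangle\ge0$. For each $\omega$ let $T(\omega)\subset X\times X^*$ be maximal monotone, and put $D(\omega)=\operatorname{cl}\operatorname{dom}T(\omega)$. We consider two cases:

- (I) $\operatorname{dom}T(\omega)$ has nonempty interior for every $\omega$.
- (II) $X=\mathbb R^n$.

In both, $D(\omega)$ is convex. Let $U(\omega)$ be its interior in case (I) and its relative interior in case (II). Then $U(\omega)\subset\operatorname{dom}T(\omega)$, and in case (I) the operator is bounded near each point of $U(\omega)$; see [13] and [15, Theorem 12.41]. From now on $\omega$ is usually suppressed. By maximality, $T(x)$ is convex and weak* closed, and

$$T(x)+N_D(x)=T(x),\tag{2}$$

where $N_D$ is the normal cone.

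A *selection* of $T(x)$ is a measurable $v$ with $v\in T(x)$ q.s. Define $E^{\mathcal G}T$ as the set of $\mathcal G$-measurable pairs $(x,u)$ such that $u=E^{\mathcal G}v$ q.s. for some $\mathcal G$-integrable selection $v$ of $T(x)$. By (1), any two such pairs are q.s. related. The question is whether $E^{\mathcal G}T$ is maximal. For $T=\partial f$ this amounts to the interchange rule.

For one measure and convex integrands, the rule goes back to Bismut [2] and Castaing and Valadier [6]. After [14] it was studied by Truffert [18] and by Pennanen and Perkkiö [11, Corollary 11], who work in $\mathbb R^n$ and require continuity of the integral functional only relative to the affine hull of its domain. For ordinary expectations, infinite-dimensional formulas are in [7], and a version on a class of Hadamard spaces is in [12]. Optional and predictable projections of integrands were constructed by Kiiski and Perkkiö [10].

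For monotone operators, maximality of the mean is often taken as a hypothesis, as in [16]. The closest criterion we know is that of Bianchi and Hachem [1, Proposition 3.1], for ordinary expectations in $\mathbb R^n$. It allows a random domain, but needs an interior point, moments of order greater than one, linear regularity of the domains and a rate for the resolvents. Borwein [3] proved that a sum of two maximal monotone operators on any Banach space is maximal if the interiors of their domains meet. Yang [19] recently gave counterexamples under Rockafellar's weaker, one-sided condition.

We keep the domain hypothesis of [14], which an example there shows cannot simply be omitted. To our knowledge the following theorem is new for monotone operators even with one measure, and new for undominated families even with subdifferentials on $\mathbb R^n$. The second case does not follow by treating each $P$ separately. The selection representing a given $u$ is not unique, and choices made under uncountably many singular measures need not fit together measurably.

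**THEOREM.** *Assume (I) or (II). Suppose that the multifunction $D$ is $\mathcal G$-measurable and that*

$$T(x)\text{ has a }\mathcal G\text{-integrable selection whenever }x\text{ is }\mathcal G\text{-measurable and }x\in U\text{ everywhere.}\tag{3}$$

*Then there are pairs $(y_k,u_k)\in E^{\mathcal G}T$, with $y_k\in U$, such that for every $\omega$ the operator*

$$M(\omega)=\{(x,u)\in D(\omega)\times X^*\mid\langle u-u_k(\omega),x-y_k(\omega)\rangle\ge0\ \text{ for all }k\}\tag{4}$$

*is maximal monotone and its domain contains $U(\omega)$. Moreover, for all $\mathcal G$-measurable $x$ and $u$,*

$$u\in M(x)\ \text{q.s.}\iff u=E^{\mathcal G}v\ \text{q.s. for some }\mathcal G\text{-integrable selection }v\text{ of }T(x).\tag{5}$$

Formula (4) shows that $M$ has a $\mathcal G$-measurable graph. The selection in (5) is the same for all $P\in\mathcal P$.

The proof uses two deterministic facts, both based on the following estimate. Suppose the domain of $S\subset X\times X^*$ is dense in an open ball $B(a,r)$, and that the values of $S$ on this ball have norm at most $c$. If $(z,v)$ is related to all pairs of $S$, then $\langle v,y-z\rangle\le c(\|z-a\|+r)$ for a dense set of $y\in B(a,r)$. Hence

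$$r\|v\|\le\langle v,z-a\rangle+c(\|z-a\|+r).\tag{6}$$

The first fact is Minty's device of passing to the limit along a ray. The second is a variant of the structure theorems of Borwein and Yao [5].

**LEMMA 1.** *Let $T$ be maximal monotone, $x\in\operatorname{cl}\operatorname{dom}T$, $x+d\in\operatorname{int}\operatorname{dom}T$ and $v_k\in T(x+d/k)$. Then $\langle v_k,d\rangle$ decreases to*
$$p(d)=\sup\{\langle v,d\rangle\mid v\in T(x)\}\in[-\infty,\infty).$$
*If $p(d)$ is finite, then $(v_k)$ is bounded, and its weak\* cluster points lie in $T(x)$ and attain the supremum. Every subset of $T(x)$ on which $\langle\cdot,d\rangle$ is bounded below is bounded.*

*Proof.* By monotonicity, $\langle v_k,d\rangle$ decreases and is at least $p(d)$. Taking $a=x+d$ in (6) gives
$$r\|v\|\le-(1-t)\langle v,d\rangle+c(\|d\|+r)\qquad\text{for }v\in T(x+td),\ 0\le t\le1.$$
This proves the last assertion. It also shows that $(v_k)$ is bounded when $\lim\langle v_k,d\rangle$ is finite. In that case any cluster point $v$ belongs to $T(x)$ by maximality, and $\langle v,d\rangle$ equals the limit. □

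**LEMMA 2.** *Let $D\subset X$ be closed and convex, and let $S\subset D\times X^*$ be monotone with domain dense in $D$. Suppose $S$ is bounded on a ball $B(a,r)\subset D$. Then the set $M$ of pairs in $D\times X^*$ related to all of $S$ is maximal monotone, and $\operatorname{int}D\subset\operatorname{dom}M$.*

*Proof.* Let $\bar S$ consist of the norm × weak* limits of sequences in $S$. Its pairs belong to $M$ and are related to all of $M$.

Let $z\in\operatorname{int}D$. Choose $\theta>0$ with $b=z+\theta(z-a)\in D$, and $(y',w')\in S$ with $\|b-y'\|\le\theta r/2$. For $(y,w)\in S$, monotonicity and (6) give
$$\theta r\|w\|\le\langle w,(1+\theta)(y-z)+b-y'\rangle+\langle w',y'-y\rangle+\theta c(\|y-a\|+r).$$
Thus $S$ is bounded on the ball $(1+\theta)\|y-z\|\le\theta r/4$, and so $z\in\operatorname{dom}\bar S$.

To prove monotonicity, take $(x,u),(x',u')\in M$ and put $z=(x+x')/2$. For $0<t\le1$ let $z_t=z+t(a-z)$ and choose $w_t\in\bar S(z_t)$. Then
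$$\langle u,x-z_t\rangle+\langle u',x'-z_t\rangle\ge2t\langle w_t,z-a\rangle\ge2t\langle w_1,z-a\rangle .$$
Letting $t\downarrow0$ gives $\langle u-u',x-x'\rangle\ge0$.

For maximality, it suffices to show that no $(x,u)$ with $x\notin D$ is related to all of $M$. Suppose one is, and let $z=a+s(x-a)$, with $0<s<1$, be on the boundary of $D$. For $0<t<s$ choose $w_t\in\bar S(a+t(x-a))$. Then $\langle w_t,x-a\rangle\le\langle u,x-a\rangle$, so the $w_t$ are bounded by (6). A limit as $t\uparrow s$ yields $w\in M(z)$. A nonzero $\nu\in N_D(z)$ satisfies $\langle\nu,x-z\rangle>0$, and $w+\lambda\nu\in M(z)$ for all $\lambda\ge0$. For large $\lambda$, the pair $(z,w+\lambda\nu)$ is not related to $(x,u)$, a contradiction. □

*Proof of the Theorem.* We use the von Neumann–Aumann selection theorem [6, Theorem III.22] in the following form.

> (S) Let $B\in\mathcal G\otimes\mathcal B(X)$ and $P\in\mathcal P$. If every $\mathcal G$-measurable $y$ satisfies $(\omega,y(\omega))\notin B$ $P$-a.s., then $P$-almost all sections of $B$ are empty.

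Since (S) depends on $P$, it will serve only to show that explicitly defined sets in $\mathcal G$ are polar. All functions will be built by countable operations that do not involve a particular $P$.

First we justify (1). For bounded $v$, define $E^{\mathcal G}v$ on a countable dense rational subspace of $X$ and extend by continuity. For general $v$, let $h_N=E^{\mathcal G}(v1_{\{\|v\|\le N\}})$. For every $\mathcal G$-measurable $y$ we have $\langle h_N,y\rangle\to E^{\mathcal G}\langle v,y\rangle$ q.s. By (S) and the uniform boundedness principle, $\{\sup_N\|h_N\|=\infty\}$ is polar. So $h_N$ converges weak* q.s., and its limit satisfies (1).

Steps 1 to 4 treat case (I).

*Step 1: construction of $M$.* For $\mathcal G$-measurable $y$, the events $\{y\in D\}$ and $\{y\in U\}$ belong to $\mathcal G$. So does the event that a given ball lies in $D$, since this can be tested at countably many points. We can therefore choose $\mathcal G$-measurable $a$ and $r>0$ such that the closed ball with centre $a$ and radius $r$ lies in $U$.

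Let $(e_k)$ be dense in $X$. Put $y_k=e_k$ where $e_k\in U$, and $y_k=a$ elsewhere. Then $\{y_k(\omega)\}$ is dense in $D(\omega)$. By (3) there are $u_k$ with $(y_k,u_k)\in E^{\mathcal G}T$, and $S=\{(y_k,u_k)\}$ is q.s. monotone.

To bound $S$ near $a$, we follow Borwein and Fitzpatrick [4] and consider
$$\varphi(\omega,y)=\sup\{\langle u_k,y-y_k\rangle\mid k\text{ such that }\|y_k-a\|\le r\}.$$
If $y$ is $\mathcal G$-measurable and $\|y-a\|\le r$, then (3) provides $(y,u)\in E^{\mathcal G}T$, and $\varphi(y)\le2r\|u\|$ q.s. By (S), for each $P$, the lower semicontinuous convex function $\varphi(\omega,\cdot)$ is $P$-a.s. finite on the whole ball. It is then bounded above near $a$. As $\langle u_k,e\rangle\le\varphi(y_k+e)$ for $y_k$ in the ball, the following event in $\mathcal G$ holds q.s.:
$$\text{for some }N,\quad\|u_k\|\le N\ \text{ whenever }\ \|y_k-a\|<1/N .$$

Replace all $u_k$ by $0$ on the polar set in $\mathcal G$ where this bound or monotonicity fails. Lemma 2 now applies for every $\omega$ and gives the assertions about (4). The implication "⇐" in (5) holds because pairs in $E^{\mathcal G}T$ are q.s. related.

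*Step 2: a bound on support functions.* For the converse, fix $\mathcal G$-measurable $x,u$ with $u\in M(x)$ q.s. We may assume that $x\in D$ everywhere. Call a $\mathcal G$-measurable $d$ *admissible* if $x+d\in U$ everywhere.

For admissible $d$, condition (3) gives $\mathcal G$-integrable selections $v_k$ of $T(x+d/k)$. Since $M$ is monotone and q.s. contains $(x+d/k,E^{\mathcal G}v_k)$, we have $E^{\mathcal G}\langle v_k,d\rangle\ge\langle u,d\rangle$. By Lemma 1, $\langle v_k,d\rangle$ decreases q.s. to $p(d)=\sup\{\langle v,d\rangle\mid v\in T(x)\}$. Monotone convergence shows that

$$p(d)\text{ is }\mathcal G\text{-integrable}\quad\text{and}\quad E^{\mathcal G}p(d)\ge\langle u,d\rangle\ \text{ q.s.}\tag{7}$$

In particular $(v_k)$ is q.s. bounded. On each event $\{\sup_k\|v_k\|\le N\}$, its set of cluster points is a decreasing intersection of measurable compact-valued multifunctions in a compact metric space. It therefore has a measurable selection, by the Kuratowski–Ryll-Nardzewski theorem. This gives a selection $v_d$ of $T(x)$ with $\langle v_d,d\rangle=p(d)$ q.s.

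We also note that

$$\text{a selection }v\text{ of }T(x)\text{ is }\mathcal G\text{-integrable if }\langle v,d\rangle\text{ is so for one admissible }d.\tag{8}$$

Indeed, given a $\mathcal G$-measurable $y$, choose a $\mathcal G$-measurable $\varepsilon>0$ with $d\pm\varepsilon y$ admissible. Then $\pm\varepsilon\langle v,y\rangle\le p(d\pm\varepsilon y)-\langle v,d\rangle$, and (7) applies. In particular each $v_d$ is $\mathcal G$-integrable.

*Step 3: finitely many directions.* Put $d_j=y_j-x$. Let $W$ be the countable family of rational convex combinations of the $v_d$, where $d$ ranges over the rational convex combinations of the $d_j$. Its members are $\mathcal G$-integrable selections of $T(x)$. For $w\in W$ define
$$g_j(w)=\langle E^{\mathcal G}w-u,d_j\rangle,\qquad b_j=E^{\mathcal G}p(d_j)-\langle u,d_j\rangle .$$
Outside one polar set in $\mathcal G$, each $g_j$ preserves rational convex combinations, $g_j(w)\le b_j<\infty$, and, by (7),

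$$\sum_j\lambda_jg_j(v_d)\ge0\quad\text{for every rational convex combination }d=\sum_j\lambda_jd_j.\tag{9}$$

Fix $\omega$ outside this set. We claim that for each $m$ the set
$$W_m(\omega)=\{w\in W\mid g_j(w)(\omega)\ge-1/m\ \text{ for }j\le m\}$$
is nonempty. Otherwise the closure of $Z=\{(g_j(w)(\omega))_{j\le m}\mid w\in W\}$, which is convex, misses the open orthant $\{z\mid z_j>-1/m\text{ for all }j\}$. Separation gives $\lambda$ in the unit simplex $\Delta$ with $\lambda\cdot z\le-1/m$ on $Z$.

For each $\eta\in(0,1)$, the set $(1-\eta)\lambda+\eta\Delta$ contains a rational point $\lambda'$, and
$$\lambda'\cdot z\le-(1-\eta)/m+\eta\max_{j\le m}b_j\qquad(z\in Z).$$
For small $\eta$ the right side is negative, contradicting (9).

*Step 4: passage to the limit.* We adapt the convex-combination argument of Delbaen and Schachermayer [8, Lemma A1.1], making each choice $\mathcal G$-measurably. For a selection $w$ of $T(x)$, put
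$$\delta_j(w)=p(d_j)-\langle w,d_j\rangle\ge0,\qquad\Phi(w)=E^{\mathcal G}\sum_{j\ge1}2^{-j}e^{-\delta_j(w)}\in[0,1].$$
The sets $W_m(\omega)$ decrease in $m$ and are closed under midpoints. The $\mathcal G$-measurable functions
$$\gamma_m(\omega)=\inf\{\Phi(w)(\omega)\mid w\in W_m(\omega)\}$$
therefore increase to a limit $\gamma\le1$.

Let $m_k(\omega)$ be the least $m\ge k$ with $\gamma_m\ge\gamma-4^{-k}$, so that $m_k\le m_{k+1}$. Enumerate $W$. Let $w_k(\omega)$ be the value at $\omega$ of the first $w\in W_{m_k(\omega)}(\omega)$ with $\Phi(w)(\omega)\le\gamma(\omega)+4^{-k}$. Thus $w_k$ is pasted from members of $W$ along a countable partition in $\mathcal G$.

On each cell of the common refinement for $k$ and $k+1$, the midpoint of $w_k$ and $w_{k+1}$ is a member of $W_{m_k}$. Hence, q.s.,
$$
\begin{aligned}
E^{\mathcal G}\sum_j2^{-j}\bigl(e^{-\delta_j(w_k)/2}-e^{-\delta_j(w_{k+1})/2}\bigr)^2
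&=\Phi(w_k)+\Phi(w_{k+1})-2\Phi\Bigl(\frac{w_k+w_{k+1}}2\Bigr)\\
&\le4^{1-k}.
\end{aligned}
$$
For each $j$, the increments of $e^{-\delta_j(w_k)/2}$ are thus summable in $L^2(P)$, for every $P\in\mathcal P$. So $\delta_j(w_k)$ converges q.s. to some $\bar\delta_j\in[0,\infty]$. By Fatou's lemma and $m_k\ge k$,

$$E^{\mathcal G}\bar\delta_j\le\liminf_k\bigl(b_j-g_j(w_k)\bigr)\le b_j.\tag{10}$$

It follows that, q.s., every $\langle w_k,d_j\rangle$ has a finite limit. By Lemma 1 the sequence $(w_k)$ is q.s. bounded. The $d_j(\omega)$ span a dense subspace of $X$, so $w_k$ converges weak* q.s. to a selection $w$ of $T(x)$ with $\delta_j(w)=\bar\delta_j$.

By (7), (8) and (10), $w$ is $\mathcal G$-integrable and
$$\langle u-E^{\mathcal G}w,\,y_j-x\rangle\le0\qquad\text{for all }j .$$
Since the $y_j$ are dense in $D$, this says that $u-E^{\mathcal G}w\in N_D(x)$. We finish with the shift used in [14]. By (2),
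$$v=w+(u-E^{\mathcal G}w)$$
is a selection of $T(x)$, and $E^{\mathcal G}v=u$. This proves (5) in case (I).

*Step 5: case (II).* Apply the Gram–Schmidt process to a Castaing representation of $D$. The sets $\Omega_m=\{\dim D=m\}$ belong to $\mathcal G$, and on $\Omega_m$ we obtain $\operatorname{aff}D=a+Q\mathbb R^m$, with $a,Q$ both $\mathcal G$-measurable and $Q^*Q=I$.

By (2), a maximal monotone operator with domain in $\operatorname{aff}D$ has values invariant under translation by $\ker Q^*$. Consequently the relation
$$v\in T(a+Qz)\iff Q^*v\in\tilde T(z)$$
matches such operators one-to-one with the maximal monotone operators $\tilde T$ on $\mathbb R^m$. Extend $\tilde T$ by the zero operator outside $\Omega_m$. It satisfies the hypotheses of case (I), the case $m=0$ being trivial.

The resulting pairs $(\tilde y_k,\tilde u_k)$ give $y_k=a+Q\tilde y_k$ and $u_k=Q\tilde u_k$ on $\Omega_m$, and the operators (4) correspond under the same relation. If $x=a+Qz$ and $\tilde v$ is a $\mathcal G$-integrable selection of $\tilde T(z)$ with $E^{\mathcal G}\tilde v=Q^*u$, then $v=Q\tilde v+u-QQ^*u$ satisfies (5) on $\Omega_m$. Pasting over $m$ completes the proof. □

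**COROLLARY.** *Let $f$ be a proper $\mathcal A$-normal convex integrand on $\Omega\times\mathbb R^n$ such that $D=\operatorname{cl}\operatorname{dom}f$ is $\mathcal G$-measurable. Suppose $f(x)$ is $\mathcal G$-integrable for every $\mathcal G$-measurable $x$ with values in $\operatorname{ri}D$. Let $E^{\mathcal G}f$ be a proper $\mathcal G$-normal convex integrand with $(E^{\mathcal G}f)(x)=E^{\mathcal G}[f(x)]$ q.s. for all $\mathcal G$-measurable $x$. Then, for $\mathcal G$-measurable $x$ and $u$,*

$$u\in\partial E^{\mathcal G}f(x)\ \text{q.s.}\iff u=E^{\mathcal G}v\ \text{q.s. for some }\mathcal G\text{-integrable selection }v\text{ of }\partial f(x).\tag{11}$$

*Proof.* Take $T=\partial f$, whose closed domain is $D$. Let $\pi$ be the orthogonal projection onto the subspace parallel to $\operatorname{aff}D$. If $x\in\operatorname{ri}D$ is $\mathcal G$-measurable, then $\partial f(x)$ has a measurable selection $v$ [15, Theorem 14.56], and we may assume $v=\pi v$. For $\mathcal G$-measurable $y$ and a small $\mathcal G$-measurable $\varepsilon>0$,
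$$\pm\varepsilon\langle v,y\rangle\le f(x\pm\varepsilon\pi y)-f(x),$$
and the right side is $\mathcal G$-integrable. So (3) holds. The subgradient inequality also shows that $f(z)^-$ is $\mathcal G$-integrable for every $\mathcal G$-measurable $z$, so $E^{\mathcal G}[f(z)]$ is well defined.

Let $(z_i,\alpha_i)$ be a $\mathcal G$-measurable Castaing representation of $\operatorname{epi}E^{\mathcal G}f$. Since $E^{\mathcal G}[f(z_i)]\le\alpha_i$, we have $z_i\in D$ q.s. Thus $\operatorname{dom}E^{\mathcal G}f\subset D$ q.s. Conditioning the subgradient inequality at $y_k$ gives
$$\alpha_i\ge(E^{\mathcal G}f)(y_k)+\langle u_k,z_i-y_k\rangle\quad\text{q.s.},$$
so $u_k\in\partial E^{\mathcal G}f(y_k)$ q.s. By (4), $\partial E^{\mathcal G}f\subset M$ q.s. Equality follows because $\partial E^{\mathcal G}f$ is maximal monotone. Now apply (5). □

For one measure, the Corollary contains the theorem of [14]. The integrability hypotheses there imply ours by localization on the sets $\{|x|\le N\}$, and their continuity hypothesis is not needed for (11). If it does hold, at a bounded $\mathcal G$-measurable $x^0$, then $f\le\beta$ on some ball $B(x^0,r)$, with $r$ constant and $\beta$ integrable. Hence
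$$r|v|\le\beta-f(x)+\langle v,x-x^0\rangle .$$
Conditioning shows that $v$ is integrable when $x$ is bounded and $u$ is integrable. This is the identity $\partial I_{E^{\mathcal G}f}(x)=E^{\mathcal G}\partial I_f(x)$ proved in [14]. Steps 3 and 4 may be viewed as a form of Strassen's disintegration theorem [17] that needs no reference measure.

## APPLICATION

Let $(\Omega_0,\mathcal F,(\mathcal F_t)_{t\ge0},P_0)$ be a filtered probability space satisfying the usual conditions. Take $\Omega=\Omega_0\times\mathbb R_+$ and $\mathcal A=\mathcal F\otimes\mathcal B(\mathbb R_+)$, and let $\mathcal G$ be the optional σ-field. For each bounded stopping time $\tau$, let $P_\tau$ be the law of $\omega\mapsto(\omega,\tau(\omega))$. This family is undominated, as the constant times already show.

The optional projection of a bounded measurable process $\xi$ is an optional process whose value at each such $\tau$ is $E[\xi_\tau\mid\mathcal F_\tau]$ [9, VI.43]. It is thus a version of the conditional expectation given $\mathcal G$ under every $P_\tau$, and $\mathcal G$ is sufficient. By the section theorem [9, IV.84], an optional set is polar exactly when it is evanescent.

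Suppose that $T_t(\omega)$ satisfies (I) or (II), has an optional closed domain, and satisfies (3). The Theorem gives an optional process $M_t$ of maximal monotone operators with the following property. For optional $x$ and $u$, the inclusion $u_t\in M_t(x_t)$ holds up to an evanescent set if and only if there is a single $\mathcal G$-integrable process $v$ such that

$$v_\tau\in T_\tau(x_\tau)\quad\text{and}\quad E[v_\tau\mid\mathcal F_\tau]=u_\tau\quad\text{a.s., for every bounded stopping time }\tau.\tag{12}$$

Under the hypotheses of the Corollary, this says that subdifferentiation commutes with optional projection. The same argument works for the predictable σ-field, with predictable times and $\mathcal F_{\tau-}$.

Suppose in addition that $X=\mathbb R^n$ and that each $D_t(\omega)$ is bounded. A maximal monotone operator on $\mathbb R^n$ with bounded domain is onto, so $M^{-1}(0)$ is nonempty. By (4) it is a countable intersection of closed-valued optional multifunctions, and hence has an optional selection $x$ [15, Proposition 14.11 and Corollary 14.6]. Then (12) holds with $u=0$. So the monotone equilibrium problem under partial information has an optional solution, together with one multiplier process $v$ that is valid at all bounded stopping times.

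**REMARK.** In infinite dimensions, condition (3) cannot be reduced to a dense set of points, and (I) cannot be omitted. In both examples below, $X=\ell^2$, there is one measure, $\mathcal G$ is trivial, $T=\partial f$ and $D=X$. We write $F=Ef$, so that $ET\subset\partial F$.

For the first example, let $P(\{k\})=2^{-k}$ on $\mathbb N$ and $f(k,x)=\frac12\,4^k(x_k-x_{k+1})^2$. Then (I) holds, and every finitely supported $x$ lies in $\operatorname{dom}ET$. At $\bar x=(2^{1-k})_k$ we have
$$2^{-k}\nabla f(k,\bar x)=e_k-e_{k+1},$$
where the $e_k$ are the unit vectors. Summing the gradient inequalities gives $e_1\in\partial F(\bar x)$. But $\sum|y_k-y_{k+1}|=\infty$ for $y_k=(-1)^k/k$, so $ET(\bar x)$ is empty. Hence $ET$ is not maximal.

For the second, let $\zeta_i$ be independent standard normal variables, and put
$$S_k(x)=\sum_{i\le k}\zeta_ix_i,\qquad f(\omega,x)=\sup_k\bigl[S_k(x)+\|x\|/k-1/k^2\bigr]^+ .$$
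This function is lower semicontinuous, convex, and finite on finitely supported vectors, so $D=X$. For fixed $x$, the sums $S_k(x)$ converge a.s. to some $S(x)$, and $E\sup_k|S_k(x)|\le2\|x\|$ by Doob's inequality.

For $x\ne0$, the tail event $\{S_k(x)\ge S(x)\text{ infinitely often}\}$ has probability at least $1/2$, hence probability one. So some bracketed term a.s. exceeds the limit $S(x)$ of these terms, and their supremum is attained at a first index $\kappa$. Then either $0$ or
$$(\zeta_1,\dots,\zeta_\kappa,0,\dots)+x/(\kappa\|x\|)$$
is a subgradient at $x$, and this selection is $\mathcal G$-integrable by Doob's inequality. Also $0\in\partial f(0)$. Thus (3) holds with $U=X$.

For finitely supported $y$, however, $\limsup_{t\downarrow0}f(ty)/t\le S(y)^+$. Any $v\in\partial f(0)$ is therefore a multiple of $(\zeta_i)$, which a.s. lies outside $\ell^2$. So $ET(0)=\{0\}$. On the other hand,
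$$\|x\|/\sqrt{2\pi}=E\,S(x)^+\le F(x)\le3\|x\| ,$$
so $\partial F(0)$ contains a ball. The interchange rule fails here, even after taking closures, although $F$ is finite and continuous everywhere.
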